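\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\Ex}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}{Observation}

\title{On a short proof for sampling from data with duplicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random record of a database with duplicates is biased towards the entities that occur most often. Heidari, Kushagra and Ilyas remove this bias by estimating frequencies and then rejecting records accordingly. They use the Vapnik--Chervonenkis theorem to show that the method succeeds when every entity has probability at least $\eta$. We prove that theorem, for the same algorithm and with a smaller sample, in two paragraphs that start from Markov's inequality. The idea is to compare entities with one another, so that a single one-sided estimate suffices. We also obtain their sample bounds for blocked data and for Gaussian data, by replacing semidefinite programming and EM with elementary procedures.
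\end{abstract}

\section{Introduction}

A table assembled from several sources often lists the same customer or product many times. Averages over its records then give too much weight to the repeated entities. Removing every duplicate is expensive, and for many analyses a uniform sample of the entities is all that is needed.

Sample-and-Clean \cite{wang} corrects for duplicates when the frequencies of the sampled records are available. Heidari, Kushagra and Ilyas \cite{hki} proposed to estimate the frequencies instead, and to accept a random record with probability inversely proportional to its estimate. Later work studies deduplicated sampling with a prescribed distribution over groups \cite{zecchini}. The basic guarantee of \cite{hki} is its Thm.~7, on balanced datasets, and we take this as its main theorem. Our question is the following.
\begin{center}
\textit{How little probability theory is needed to show that rejection with estimated\\ frequencies gives a nearly uniform entity?}
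\end{center}

The proof in \cite{hki} obtains additive frequency estimates from the Vapnik--Chervonenkis theorem \cite{vc}. It then shows that no entity is missed, converts additive errors to relative errors, and rescales the accuracy parameter. We know of no later simplification in print, but standard tools provide some. One can substitute an $\ell_2$ learning bound \cite{waggoner} for the VC theorem. More simply, one can apply the upper and lower multiplicative Chernoff bounds to each count \cite[Cors.~4.3 and 4.4]{mulzer}, take a union bound, and carry the two errors through the normalizing sum of the sampler. This textbook route is our benchmark. It already improves the dependence on $\eta$ from $\eta^{-2}$ to $\eta^{-1}$, so we claim no novelty for that rate.

All these arguments compare each count with its mean. The sampler, however, depends only on \emph{ratios} of counts. We therefore bound just one kind of event, namely that one entity is under-represented relative to another. It is the event that a sum of independent variables with negative mean is nonnegative. Exchanging the two entities takes the place of the second tail, a missed entity is an instance of the same event, and the normalizing sum cancels. No concentration theorem is quoted, and the accuracy parameter is never rescaled.

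The individual ingredients are classical. Applying Markov's inequality to an exponential is Bernstein's method (see \cite[Sec.~3.1]{mulzer}). Comparing distributions through pairwise ratios is the idea behind Hilbert's projective metric, which is known to control total variation \cite{cohen}. Our last line is the usual bound on total variation by separation distance (see \cite{gibbs}).

Section~\ref{sec:balanced} gives the main theorem at full strength, and its entire proof is in Appendix~\ref{app:balanced}. Sections~\ref{sec:lsh} and \ref{sec:gauss} are supplements on the other two settings of \cite{hki}. There we obtain the stated accuracy and sample size with \emph{different, simpler estimators}. We do not prove the claims of \cite{hki} about its semidefinite and EM estimators, and the EM claim is false as stated (Observation~\ref{obs:em}). Table~\ref{tab:overview} compares the bounds.

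\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|c|}
\hline
Data & Sample size in \cite{hki} & Sample size here & Estimator here\\ \hline
Balanced & $O\big(\frac{1}{\epsilon^2\eta^2}(\ln|E|\ln\frac{\ln|E|}{\epsilon\eta}+\ln\frac1\delta)\big)$ & $\frac{8}{\epsilon^2\eta}\ln\frac{|E|^2}{\delta}$ & unchanged (Thm.~\ref{thm:main})\\
Blocked & $O\big(\frac{q}{\alpha^2}(\ln s+\ln\frac{2q}{\delta})\big)$ & $\frac{2q}{\alpha^2}\ln\frac{2q}{\delta}$ & components (Thm.~\ref{thm:lsh})\\
Gaussian & $O\big(\frac{d^3(\ln(k^2T)+\ln(1/\delta))}{\eta_{\min}\tau^2\epsilon^2}\big)$ & $\frac{8(1+\ln(1/\delta))}{\tau^2\epsilon^2}$ & counting (Thm.~\ref{thm:gauss})\\ \hline
\end{tabular}
\caption{Sufficient sample sizes. Here $s$ is the width of the range of candidate cluster counts, $d$ is the dimension, $k$ is the number of Gaussians, $\eta_{\min}$ is their smallest weight and $T$ is the number of EM steps. The other parameters are defined in Section~\ref{sec:prelim}.}
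\label{tab:overview}
\end{table}

\section{Preliminaries and solution overview}
\label{sec:prelim}

The model and the definitions are those of \cite{hki}. A dataset $X$ consists of $n$ records, and $E$ is the set of entities that they represent. Write $p(e)$ for the fraction of records that represent $e$, and $\mc T_X$ for the uniform distribution on $E$. Distances are measured by $d_{TV}(\mc P,\mc Q)=\max_{A\subseteq E}|\mc P(A)-\mc Q(A)|$. All samples consist of independent draws.

\begin{definition}[Cleaning]
An algorithm cleans $X$ with sample complexity $f$ if the following holds for all $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over a sample of size $m\ge f(\epsilon,\delta)$, its output distribution $\mc P$ satisfies $d_{TV}(\mc P,\mc T_X)\le\epsilon$.
\end{definition}

\begin{algorithm}[h]
\small
\KwIn{Dataset $X$, sample size $m\ge1$}
\KwOut{An entity (repeat the second stage for more)}
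\underline{First stage}\\
Draw $m$ uniform records, and let $N_e$ be the number that represent $e$.\\
Set $\hat p(e)=N_e/m$ if $N_e>0$. Call the least of these values $\hat p_{\min}$, and assign it to all unseen entities.\\
\underline{Second stage}\\
Draw a uniform record, and accept its entity $e$ with probability $\hat p_{\min}/\hat p(e)$.\\
Repeat the previous line until an entity is accepted, and return that entity.
\caption{The sampler of \cite{hki} with its counting estimator}
\label{alg:main}
\end{algorithm}

Once the first stage is fixed, a trial returns $e$ with probability $p(e)\hat p_{\min}/\hat p(e)$. The trials are independent, so the output distribution satisfies
\begin{equation}
\label{eq:law}
\mc P(e)\ \propto\ p(e)/\hat p(e).
\end{equation}
This holds for any positive estimates $\hat p$. We use it in three cases.

\paragraph{Case 1: Balanced datasets}
When no entity is rare, we show that the ratios in \eqref{eq:law} are close to one another.

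\begin{definition}[$\eta$-balance]
For $\eta>0$, the dataset $X$ is $\eta$-balanced if $p(e)\ge\eta$ for every $e\in E$.
\end{definition}

\paragraph{Case 2: Blocked datasets}
Suppose that locality-sensitive hashing (LSH) has divided $X$ into blocks $X_1,\dots,X_q$, and that the records of each entity lie in one block. The \emph{true clustering} of a block groups its records by entity. A pair in $X_i^2$ is \emph{positive} if both records represent the same entity, and \emph{negative} otherwise. For a fixed weight $\mu\in[0,1]$, the \emph{loss} of a clustering is $\mu$ times the fraction of positive pairs that it separates, plus $1-\mu$ times the fraction of negative pairs that it joins. The latter fraction is zero if there are no negative pairs.

\begin{definition}[$\alpha$-gap]
For $\alpha\in(0,1)$, the blocks have an $\alpha$-gap if, in each block, every clustering other than the true one has loss greater than $\alpha$.
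\end{definition}

We show that under this condition a few random positive pairs connect every true cluster.

\paragraph{Case 3: Gaussian prior}
The last condition turns out to be a special case of balance whenever $\xi<1$.

\begin{definition}[$\xi$-GMM property]
Let $\mc N$ be the density of a well-separated mixture of spherical Gaussians on $\mathbb R^d$. A dataset with entities in $\mathbb R^d$ has the $\xi$-GMM property if $|p(e)-\mc N(e)|\le\xi\mc N(e)$ for every $e\in E$. We write $\tau=\min_{e\in E}\mc N(e)$.
\end{definition}

Our proof does not use the separation of the Gaussians.

\section{Sampling for balanced datasets}
\label{sec:balanced}

Thm.~\ref{thm:main} is the statement that the pairwise argument gives directly. Cor.~\ref{cor:source} is the theorem of \cite{hki}, with its constant made explicit.

\begin{theorem}
\label{thm:main}
Let $X$ be $\eta$-balanced and let $\epsilon,\delta\in(0,1)$. If Alg.~\ref{alg:main} is run with
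\[
m\ \ge\ \frac{8}{\epsilon^2\eta}\ln\frac{|E|^2}{\delta},
\]
then $d_{TV}(\mc P,\mc T_X)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}[Thm.~7 of \cite{hki}]
\label{cor:source}
Alg.~\ref{alg:main} cleans every $\eta$-balanced dataset with sample complexity
\[
f(\epsilon,\delta)=\frac{32}{\epsilon^2\eta^2}\Big(\ln|E|\,\ln\frac{\ln|E|}{\epsilon\eta}+\ln\frac1\delta\Big).
\]
\end{corollary}

The proof also bounds the cost of the second stage, which is treated in \cite[Thm.~8]{hki}. On the same event, the expected number of trials per output is at most $\max_e p(e)/\big((1-\epsilon)\min_e p(e)\big)$.

\section{LSH-based sampling}
\label{sec:lsh}

Thm.~11 of \cite{hki} assumes geometric separation of the entities together with a loss gap for all other clusterings. The gap is printed there as ``$>o(\alpha)$''. We read it as ``$>\alpha$'', which is what its proof uses. The estimator solves semidefinite programs to produce candidate clusterings. It selects among them using $m/q$ uniform positive pairs and $m/q$ uniform negative pairs from each block, obtained through a same-cluster oracle.

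The positive pairs alone suffice. Regard them as the edges of a graph on $X$, and let the estimate $\hat p$ at a record be the size of its connected component divided by $n$. Grouping matched records into components is a long-standing practice in deduplication \cite{hernandez}.

\begin{theorem}
\label{thm:lsh}
Suppose that the blocks have an $\alpha$-gap, and let $\delta\in(0,1)$. Draw $t\ge\frac{2}{\alpha^2}\ln\frac{2q}{\delta}$ uniform positive pairs from each block, so that $m=qt$. With probability at least $1-\delta$, the second stage of Alg.~\ref{alg:main} with the component estimates has $d_{TV}(\mc P,\mc T_X)=0$.
\end{theorem}

No geometry is needed because the gap assumption is strong. The proof shows that it allows at most $2/\alpha$ records per block to belong to duplicated entities.

\section{Sampling under a Gaussian prior}
\label{sec:gauss}

Thm.~12 of \cite{hki} asserts error $\epsilon+\xi$ when $\hat p$ is a Gaussian mixture fitted to $X$ by the EM algorithm. Plain counting achieves this error.

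\begin{theorem}
\label{thm:gauss}
Let $X$ have the $\xi$-GMM property and let $\epsilon,\delta\in(0,1)$. If Alg.~\ref{alg:main} is run with $m\ge 8(1+\ln\frac1\delta)/(\tau\epsilon)^2$, then $d_{TV}(\mc P,\mc T_X)\le\epsilon+\xi$ with probability at least $1-\delta$.
\end{theorem}

Up to its universal constant, the bound of \cite{hki} is at least this large whenever $k^2T\ge2$. Some change to the original statement is necessary. Its proof invokes the EM analysis of Kwon and Caramanis \cite{kwon}, which concerns samples from the mixture itself. A finite dataset can match a density at its own points and still have different moments.

\begin{observation}
\label{obs:em}
There are arbitrarily large datasets with $d=k=1$, $\xi=0$ and $\tau=1/3$ for which, when $\hat p$ is fitted by EM to samples from $X$, the error $d_{TV}(\mc P,\mc T_X)$ converges in probability to a constant greater than $0.01$ as $m\to\infty$.
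\end{observation}

\section{Conclusion and Open Problems}

Rejection sampling is unaffected by a common factor in the frequency estimates. An analysis that respects this invariance proves the theorem for balanced datasets with one exponential moment, and the Gaussian sample bound follows from it. Two questions remain outside this note. Can a correct use of the Gaussian prior need substantially fewer samples than counting? Is there an equally simple estimator for blocked data when the gap is assumed only for a short list of candidate clusterings?

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Sampling for balanced datasets}
\label{app:balanced}

We use the inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$, which holds because $\sum_{j\ge2}1/j!<1$.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Put $r_e=N_e/p(e)$, and call an ordered pair $(e,e')$ of distinct entities \emph{bad} if $r_{e'}\le(1-\epsilon)r_e$. Fix a pair and let $\lambda=\epsilon\eta/4$. Give a random record the score
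\[
Y=\begin{cases}
\lambda(1-\epsilon)/p(e)&\text{if it represents }e,\\
-\lambda/p(e')&\text{if it represents }e',\\
0&\text{otherwise.}
\end{cases}
\]
Then $|Y|\le1$, $\Ex Y=-\lambda\epsilon$ and $\Ex Y^2\le2\lambda^2/\eta=\lambda\epsilon/2$. The total score of the sample is $S=\lambda\big((1-\epsilon)r_e-r_{e'}\big)$, so the pair is bad exactly when $S\ge0$. By Markov's inequality and independence,
\[
\Pr[S\ge0]\ \le\ \Ex\exp(S)\ \le\ (1+\Ex Y+\Ex Y^2)^m\ \le\ \Big(1-\frac{\epsilon^2\eta}{8}\Big)^m\ \le\ \frac{\delta}{|E|^2}.
\]

With probability at least $1-\delta$, therefore, no pair is bad. Then every entity has been seen, since $r_{e'}=0$ would make $(e,e')$ bad for any seen entity $e$. Hence \eqref{eq:law} gives $\mc P(e)/\mc P(e')=r_{e'}/r_e\ge1-\epsilon$ for all $e,e'$. Choosing $e'$ with $\mc P(e')\ge1/|E|$, we get $\mc P(e)\ge(1-\epsilon)/|E|$ for every $e$. Thus $\mc T_X(A)-\mc P(A)\le\epsilon$ for every $A\subseteq E$, and taking complements gives $d_{TV}(\mc P,\mc T_X)\le\epsilon$.
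\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:source}]
If $|E|=1$, the output is always uniform. Otherwise $\eta\le1/2$, so $\ln\frac{\ln|E|}{\epsilon\eta}\ge\ln(2\ln2)>\frac14$. Therefore
\[
f(\epsilon,\delta)\ \ge\ \frac{64}{\epsilon^2\eta}\Big(\frac14\ln|E|+\ln\frac1\delta\Big)\ \ge\ \frac{8}{\epsilon^2\eta}\ln\frac{|E|^2}{\delta}.\qedhere
\]
\end{proof}

For the remark on the number of trials, suppose that no pair is bad and let $e'$ minimize $\hat p$. A trial succeeds with probability
\[
\sum_e p(e)\frac{\hat p(e')}{\hat p(e)}=p(e')\sum_e\frac{r_{e'}}{r_e}\ \ge\ (1-\epsilon)|E|\,p(e')\ \ge\ (1-\epsilon)\frac{\min_e p(e)}{\max_e p(e)},
\]
and the expected number of trials is the reciprocal of the success probability.

\section{LSH-based sampling}

The argument is the union bound over cuts that is familiar from the connectivity of random graphs.

\begin{proof}[Proof of Thm.~\ref{thm:lsh}]
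Fix a block. A \emph{cut} is a nonempty proper subset $A$ of a true cluster, and a pair \emph{crosses} it if exactly one of its ends is in $A$. Splitting $A$ off from its cluster joins no negative pair, and separates exactly the positive pairs that cross $A$. By the gap assumption, a random positive pair crosses $A$ with probability greater than $\alpha$.

Let $N$ be the number of records in non-singleton clusters. Each of these records is a cut by itself, and a pair crosses at most two such cuts. Taking expectations gives $N\alpha\le2$, so there are at most $2^N\le2^{2/\alpha}$ cuts in all. The probability that some cut is crossed by none of the $t$ pairs is at most
\[
2^{2/\alpha}\exp(-\alpha t)\ \le\ (\delta/q)^{2/\alpha}\ \le\ \delta/q.
\]
Hence, with probability at least $1-\delta$, every cut in every block is crossed, and so every true cluster is connected. No edge joins different true clusters. The components are therefore the true clusters, $\hat p=p$, and \eqref{eq:law} gives $\mc P=\mc T_X$.
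\end{proof}

\section{Sampling under a Gaussian prior}

\begin{proof}[Proof of Thm.~\ref{thm:gauss}]
We may assume that $\epsilon'=\epsilon+\xi<1$. Since $p(e)\ge(1-\xi)\mc N(e)$, the dataset is $\eta$-balanced with $\eta=(1-\xi)\tau$. We have $\eta\epsilon'=\tau\big(\epsilon+\xi(1-\epsilon')\big)\ge\tau\epsilon$. Also $\eta\le1$ and $2\ln|E|\le|E|\le1/\eta$. Hence
\[
\frac{8}{\epsilon'^2\eta}\ln\frac{|E|^2}{\delta}\ \le\ \frac{8(1+\ln\frac1\delta)}{(\eta\epsilon')^2}\ \le\ m,
\]
and Thm.~\ref{thm:main} applies with accuracy $\epsilon'$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:em}]
Let $\mc N$ be the centred Gaussian density on $\mathbb R$ with $\mc N(0)=2/3$, and choose $b>0$ with $\mc N(b)=1/3$. For any $n$ divisible by $3$, let $X$ contain $2n/3$ copies of $0$ and $n/3$ copies of $b$. Then $\xi=0$ and $\tau=1/3$.

With one component, an EM step returns the sample mean and variance, whatever the initialization. These converge in probability to $b/3$ and $2b^2/9$. The fitted density therefore satisfies
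\[
\frac{\hat p(0)}{\hat p(b)}\ \longrightarrow\ \exp\Big(\frac{(2b/3)^2-(b/3)^2}{4b^2/9}\Big)=\exp(3/4).
\]
By \eqref{eq:law}, $\mc P(0)\to2/(2+\exp(3/4))<0.49$, whereas $\mc T_X(0)=1/2$.
\end{proof}

\end{document}
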